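\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\mathe}{\mathsf{E}}
\newcommand{\OP}{O_{\mathsf{P}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}

\title{\textsc{A short proof of the limit theorem for the test of a constant correlation matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wied's limit theorem for the fluctuation test of a constant correlation matrix, under the original assumptions. The starting point is still the invariance principle for sample moments. One elementary inequality then replaces both the functional delta method and the passage from trimmed intervals to the unit interval. The same inequality yields convergence of the covariance matrices and a rate for the linear approximation.
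\end{abstract}

\section{Introduction}

Whether the correlations of several time series have stayed the same over an observation period is a basic question in the analysis of financial returns. Fluctuation tests address it by comparing the correlations of the first $k$ observations with those of all $T$ observations, for every $k$. Their critical values come from a Brownian bridge limit. The difficulty in deriving this limit lies at the beginning of the sample. A correlation coefficient is a nonlinear function of sample moments, and for small $k$ these moments need not be close to their expectations.

\citet[Section 2.4]{hjort} point out the bridge limit for independent pairs, leaving the regularity conditions unspecified. \citet{wkd} prove it for near-epoch dependent pairs and develop an extended functional delta method for this purpose. \citet[Theorem 1]{wied} obtains the result for the whole correlation matrix. His proof applies that delta method on the space of c\`adl\`ag functions on $[\epsilon,1]$. It then lets $\epsilon$ tend to zero by Theorem 4.2 of \citet{billingsley}, which requires separate control of the process on $[0,\epsilon]$. The weak convergence can also be deduced from the general sequential delta method of \citet[Theorem 2.7 and Remark 2.6]{vs}, which covers bounded functionals and rests on a compact differentiability theorem in function spaces.

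In this note, we prove Wied's theorem without these tools. Since correlations lie in $[-1,1]$, their linearization error satisfies a linear and a quadratic bound for every sample, however short. We use the linear bound for $k\le T^{2/3}$ and the quadratic one for larger $k$. This controls the error over the whole sample in a single line. The only limit theorem for dependent data that enters is the invariance principle for partial sums, on which the earlier arguments rely as well.

The ingredients have precedents. Combining a local expansion with a global bound is a classical device for moments of functions of sample moments, see \citet[Section 27.7]{cramer}. For the correlation as a function of a $2\times2$ covariance matrix, global linear and quadratic bounds are stated by \citet[Lemma S1.6]{guo} in work on intraday correlation curves. \citet[Remarks 2.6 and 2.8]{vs} observe that boundedness takes care of short subsamples, and they use a polynomial cut-off to trim general statistics. Our contribution is the direct argument which obtains the entire theorem from the two bounds.

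Section 2 recalls the test and states the theorem, Section 3 presents the linear approximation and Section 4 concludes. The appendix contains the proofs.

\section{The Fluctuation Test}

Consider random vectors ${\bf X}_t=(X_{1,t},\ldots,X_{p,t})$, $t\in\mathbb{Z}$, with finite fourth moments, positive variances and correlation matrices $R_t$. The null hypothesis is $H_0:R_1=\ldots=R_T$. Put $d=p(p-1)/2$ and $q=2p+d$. Under $H_0$, the common correlations form a vector $\rho=(\rho^{ij})_{i<j}\in\mathbb{R}^d$.

We use $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of the absolute values of the entries and $\|\cdot\|_r$ for the $L_r$-norm. The symbol $\Rightarrow_d$ stands for weak convergence of c\`adl\`ag processes on $[0,1]$ in the supremum norm. All limits below are continuous, so the Skorokhod topology gives the same notion. By $W^q$ and $B^d$ we mean a standard Brownian motion in $\mathbb{R}^q$ and a vector of $d$ independent standard Brownian bridges.

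For $k\ge2$, let $\hat\rho_k=(\hat\rho^{ij}_k)_{i<j}$, where
\[
\hat\rho^{ij}_k=\frac{\sum_{t=1}^k(X_{i,t}-\bar X_{i,k})(X_{j,t}-\bar X_{j,k})}
{\sqrt{\sum_{t=1}^k(X_{i,t}-\bar X_{i,k})^2\,\sum_{t=1}^k(X_{j,t}-\bar X_{j,k})^2}},
\qquad \bar X_{i,k}=\frac1k\sum_{t=1}^kX_{i,t}.
\]
If the denominator vanishes, we set $\hat\rho^{ij}_k=0$; any other value in $[-1,1]$ would do. The test rejects for large values of
\[
Q_T=\max_{2\le k\le T}\frac{k}{\sqrt T}\,|\hat\rho_k-\hat\rho_T|_1 .
\]

The assumptions are those of \citet{wied}. To state them, define
\[
Y_t=\big((X_{i,t}^2)_{i},\,(X_{i,t})_{i},\,(X_{i,t}X_{j,t})_{i<j}\big)'\in\mathbb{R}^q,
\qquad U_t=Y_t-\mathe Y_t,\qquad S_k=\sum_{t=1}^kU_t .
\]
A sequence of numbers $(v_l)$ has size $-a$ if $v_l=O(l^{-b})$ for some $b>a$. A random sequence $(Z_t)$ is $L_2$-NED (near-epoch dependent) of size $-a$ on $(V_t)$, with constants $(c_t)$, if
\[
\|Z_t-\mathe(Z_t\mid V_{t-l},\ldots,V_{t+l})\|_2\le c_tv_l
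\]
for all $t$ and $l$, where $(v_l)$ has size $-a$.

\begin{assumption}\label{limit}
As $T\to\infty$, $\mathe(S_TS_T')/T$ tends to a finite, positive definite matrix $D_1$.
\end{assumption}

\begin{assumption}\label{moments}
There is an $r>2$ with $\sup_t\|U_t\|_r<\infty$.
\end{assumption}

\begin{assumption}\label{ned}
With this $r$, $({\bf X}_t)$ is $L_2$-NED of size $-\frac{r-1}{r-2}$, with constants $c_t\le2\|U_t\|_2$, on a sequence $(V_t)$ whose $\alpha$-mixing coefficients have size $-\frac{r}{r-2}$.
\end{assumption}

\begin{assumption}\label{stationarity}
For each $i$, the moments $\mathe X_{i,t}$ and $\mathe X_{i,t}^2$ are the same for all $t$.
\end{assumption}

In particular, the observations need not be strictly stationary. The result to be proved is Theorem 1 of \citet{wied}.

\begin{theorem}\label{main}
Suppose that $H_0$ and Assumptions \ref{limit}--\ref{stationarity} hold, and let $\tau(s)=\lfloor2+s(T-2)\rfloor$. Then
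\[
E=\lim_{T\to\infty}\mathsf{Cov}\big(\sqrt T\,\hat\rho_T\big)
\]
exists and is positive definite, and, as $T\to\infty$,
\[
\frac{\tau(s)}{\sqrt T}\big(\hat\rho_{\tau(s)}-\hat\rho_T\big)\Rightarrow_d E^{1/2}B^d(s)
\qquad\text{on } D([0,1],\mathbb{R}^d).
\]
\end{theorem}

The original proof identifies $E$ as the covariance matrix of the limit law of $\sqrt T(\hat\rho_T-\rho)$. We also verify that the finite sample covariance matrices converge to it, as the formula for $E$ asserts.

Since $\tau$ takes exactly the values $2,\ldots,T$, the continuous mapping theorem gives the null distribution of the test statistic.

\begin{cor}
In the setting of Theorem \ref{main}, $Q_T\to_d\sup_{0\le s\le1}|E^{1/2}B^d(s)|_1$.
\end{cor}

\section{Linear Approximation}

We begin, as \citet{wied} does, with the invariance principle for $S_k$.

\begin{lemma}\label{fclt}
Under Assumptions \ref{limit}--\ref{stationarity}, $S_{\tau(s)}/\sqrt T\Rightarrow_d D_1^{1/2}W^q(s)$, and
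\[
M_n:=\max_{1\le k\le n}|S_k|=\OP(\sqrt n).
\]
\end{lemma}

This is a standard result for near-epoch dependent sequences, whose hypotheses we check in the appendix. The actual task is to pass from sums to correlations.

Under $H_0$ and Assumption \ref{stationarity}, $\mu=\mathe Y_t$ is the same for all $t\ge1$. Write the points of $\mathbb{R}^q$ as $y=((a_i)_i,(b_i)_i,(z_{ij})_{i<j})'$. On the open set $G=\{y:a_i>b_i^2\text{ for all }i\}$, which contains $\mu$, consider the smooth function
\[
f(y)=\left(\frac{z_{ij}-b_ib_j}{\sqrt{(a_i-b_i^2)(a_j-b_j^2)}}\right)_{i<j}.
\]
We have $\rho=f(\mu)$, and $\hat\rho_k=f(\mu+S_k/k)$ whenever $\mu+S_k/k\in G$. Let $J$ be the Jacobian matrix of $f$ at $\mu$, and define the linearization error
\[
\Delta_k=k(\hat\rho_k-\rho)-JS_k .
\]

\begin{lemma}\label{bound}
Under $H_0$ and Assumption \ref{stationarity}, there is a constant $C$, depending only on $p$ and $\mu$, such that for every $k\ge2$ and every realization of the data
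\[
|\Delta_k|\le C\min\left(|S_k|,\ \frac{|S_k|^2}{k}\right).
\]
\end{lemma}

The lemma holds even if a sample variance is tiny or zero. Hence we never have to show that the sample moments stay near $\mu$. A purely local Taylor expansion would need such a step, usually supplied by trimming or by a strong law of large numbers, and it would give no control of second moments.

Both limit statements of Theorem \ref{main} come from Lemma \ref{bound}. It gives $\max_{k\le T}|\Delta_k|=\OP(T^{1/3})$, so the process in the theorem is uniformly within $\OP(T^{-1/6})$ of the ordinary CUSUM process of the vectors $JU_t$. It also shows that $|\Delta_T|^2/T$ inherits uniform integrability from $|S_T|^2/T$, which settles the convergence of the covariance matrices.

\section{Conclusion}

The null distribution of the test for a constant correlation matrix follows from the invariance principle for the moments and one deterministic inequality. Of the correlation coefficient, the two limit statements use only that it is bounded and that it is a twice continuously differentiable function of sample means near their expectation. Assumptions \ref{moments} and \ref{ned} enter only through Lemma \ref{fclt}, so they can be exchanged for any other conditions under which that lemma holds. We have not revisited the bootstrap estimation of $E$ or the local power of the test, for which we refer to \citet{wied}.

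\appendix
\section{Appendix}

Besides the continuous mapping theorem and Slutsky's lemma, we use two textbook results.

\begin{itemize}
\item[(I)] Let $(U_t)$ be centered random vectors in $\mathbb{R}^q$ with partial sums $S_k$ and with $\sup_t\|U_t\|_r<\infty$ for some $r>2$. Suppose that they are $L_2$-NED of size $-\frac12$, with bounded constants, on an $\alpha$-mixing sequence of size $-\frac{r}{r-2}$, and that $\mathe(S_TS_T')/T$ tends to a positive definite matrix $D_1$. Then $S_{\lfloor sT\rfloor}/\sqrt T\Rightarrow_d D_1^{1/2}W^q(s)$. See \citet[p.~492]{davidson} or \citet[Theorems 3.1 and 3.2]{dejong}.

\item[(II)] Let $\xi_T$ and $\xi$ be nonnegative and integrable, with $\xi_T\to_d\xi$. Then $(\xi_T)$ is uniformly integrable if and only if $\mathe\xi_T\to\mathe\xi$. See \citet[Theorem 5.4]{billingsley}.
\end{itemize}

\noindent{\it Proof of Lemma \ref{fclt}}\\
The only hypothesis of (I) that needs checking is the near-epoch dependence of the products. We use the usual interpolation argument, cf.\ \citet[p.~273]{davidson}. By Assumptions \ref{moments}--\ref{stationarity}, all $\|X_{i,t}\|_{2r}$ and $c_t$ are bounded by a constant $K$. Put
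\[
\theta=\frac{r-2}{r-1},\qquad \frac1\kappa=\frac12-\frac1{2r}=\frac\theta2+\frac{1-\theta}{2r},
\]
and let $\tilde X_{i,t}=\mathe(X_{i,t}\mid V_{t-l},\ldots,V_{t+l})$, so that $\|\tilde X_{i,t}\|_{2r}\le K$. H\"older's inequality gives first $\|X_{i,t}-\tilde X_{i,t}\|_\kappa\le(Kv_l)^\theta(2K)^{1-\theta}\le2Kv_l^\theta$ and then, for $i\le j$,
\[
\|X_{i,t}X_{j,t}-\tilde X_{i,t}\tilde X_{j,t}\|_2
\le K\|X_{i,t}-\tilde X_{i,t}\|_\kappa+K\|X_{j,t}-\tilde X_{j,t}\|_\kappa\le4K^2v_l^\theta .
\]
The sequence $(v_l^\theta)$ has size $-1$, and conditional expectations are best approximations in $L_2$. So $(U_t)$ is $L_2$-NED of size $-1$, hence of size $-\frac12$, with bounded constants.

Now (I) applies, and taking the supremum over $s$ gives $M_n=\OP(\sqrt n)$. Since $0\le\tau(s)-\lfloor sT\rfloor\le2$, replacing $\lfloor sT\rfloor$ by $\tau(s)$ changes the partial sum by at most $2\max_{t\le T}|U_t|=\OP(T^{1/r})$, which is negligible against $\sqrt T$. \hfill$\blacksquare$

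\bigskip
\noindent{\it Proof of Lemma \ref{bound}}\\
Choose $\delta\in(0,1]$ such that the closed ball of radius $\delta$ around $\mu$ lies in $G$. With $u=S_k/k$, we have $\Delta_k/k=\hat\rho_k-\rho-Ju$. If $|u|\le\delta$, Taylor's theorem on this ball gives
\[
|\Delta_k|/k=|f(\mu+u)-f(\mu)-Ju|\le C_1|u|^2\le C_1|u| .
\]
If $|u|>\delta$, we use that all correlations lie in $[-1,1]$ and get
\[
|\Delta_k|/k\le2\sqrt d+|Ju|\le C_2|u|\le(C_2/\delta)|u|^2 ,
\]
where $C_2=2\sqrt d/\delta+|J|$. Multiply by $k$ and take $C=\max(C_1,C_2/\delta)$. \hfill$\blacksquare$

\bigskip
\noindent{\it Proof of Theorem \ref{main}}\\
Let $m=\lceil T^{2/3}\rceil$. We apply the first bound of Lemma \ref{bound} for $k\le m$ and the second for $k>m$. By Lemma \ref{fclt},
\begin{equation}\label{key}
\max_{2\le k\le T}|\Delta_k|\le C\left(M_m+\frac{M_T^2}{m}\right)=\OP\left(\sqrt m+\frac Tm\right)=\OP(T^{1/3}).
\end{equation}
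The definition of $\Delta_k$ gives the identity
\[
\frac{k}{\sqrt T}(\hat\rho_k-\hat\rho_T)
=\frac{1}{\sqrt T}\,J\Big(S_k-\frac kTS_T\Big)+\frac1{\sqrt T}\Big(\Delta_k-\frac kT\Delta_T\Big).
\]
Put $k=\tau(s)$. By \eqref{key}, the last term is $\OP(T^{-1/6})$ uniformly in $s$. As $|\tau(s)/T-s|\le2/T$, Lemma \ref{fclt} yields
\[
\frac{\tau(s)}{\sqrt T}(\hat\rho_{\tau(s)}-\hat\rho_T)\Rightarrow_d JD_1^{1/2}\big(W^q(s)-sW^q(1)\big).
\]
The limit is a continuous, centered Gaussian process with covariance function $(\min(s_1,s_2)-s_1s_2)\,JD_1J'$. It therefore has the law of $(JD_1J')^{1/2}B^d$.

It remains to identify $E$. The variables $\xi_T=|S_T|^2/T$ converge in distribution to $\xi=|D_1^{1/2}W^q(1)|^2$, and $\mathe\xi_T\to\operatorname{tr}D_1=\mathe\xi$ by Assumption \ref{limit}. By (II), they are uniformly integrable. Now $|\Delta_T|^2/T$ is at most $C^2\xi_T$ by Lemma \ref{bound}, and it tends to zero in probability by \eqref{key}. Hence $\mathe|\Delta_T|^2/T\to0$. In the decomposition
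\[
\sqrt T(\hat\rho_T-\rho)=\frac{JS_T}{\sqrt T}+\frac{\Delta_T}{\sqrt T},
\]
the first term is centered with covariance matrix tending to $JD_1J'$, and the second tends to zero in $L_2$. By the Cauchy--Schwarz inequality, the limit $E$ exists and equals $JD_1J'$.

Finally, the derivatives of $f$ with respect to the $z_{ij}$ form a diagonal $d\times d$ block of $J$ with the positive entries $(\mathsf{Var}(X_{i,t})\mathsf{Var}(X_{j,t}))^{-1/2}$. So $J$ has rank $d$, and $E$ is positive definite because $D_1$ is. \hfill$\blacksquare$

\end{document}
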